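# The Optimal Complexity of $l_0$ and $l_q$ Sparse Linear Regression with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum is known to speed up iterative thresholding for non-convex sparse regression in experiments. We determine the best possible worst-case speed-up for the $l_q$ penalized least squares criterion, for every $0\le q<1$. Iterative thresholding needs order $\epsilon^{-2}$ steps to reach an $\epsilon$-fixed point. We give a momentum method that needs order $\Delta/(\tau\epsilon)$, where $\Delta$ bounds the initial objective gap and $\tau$ is the jump of the thresholding rule. The bound involves neither the dimensions nor the conditioning of the regression matrix. We also prove that it is optimal, up to an absolute constant, among all deterministic and randomized methods based on matrix-vector products.

## I. Introduction

Sparse linear regression explains noisy observations $y\in\mathbb R^d$ by a few columns of a matrix $A\in\mathbb R^{d\times m}$. A standard estimator minimizes the Penalized Least Squares (PLS) criterion
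$$F(x)=\frac12\|y-Ax\|^2+\lambda\sum_{i=1}^m|x[i]|^q,\qquad \lambda>0,\quad 0\le q<1. \tag{1}$$
We set $|0|^0=0$, so that $q=0$ gives the $l_0$ penalty.

Global minimization of (1) is strongly NP-hard [2]. Local minimality alone says little, since the origin is always a local minimizer. Iterative Shrinkage Thresholding (IST) methods therefore look for a fixed point of a thresholded gradient step, and every global minimizer is such a point. On large problems their cost is the number of products with $A$ and $A^\top$.

For the convex $l_1$ penalty, momentum provably reduces this cost [3], [4]. Marjanovic, Ulfarsson and Hero [1] designed a momentum method, MIST, for the $l_0$ penalty. They studied its convergence for arbitrary $A$ and observed a speed-up in simulations. This leaves the question of how much speed-up any method can guarantee for arbitrary $A$.

### A. Previous Work

For $q=0$, IST is Iterative Hard Thresholding (IHT) [5]. Lu [6] analysed its complexity by bounding the number of support changes. Extrapolated variants were studied in [1], [7], [8]. The accelerated rate in [8] is asymptotic and applies once the support has settled.

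For $0<q<1$ the criterion is non-convex even on a fixed orthant. The known bounds for approximate stationarity include $O(\epsilon^{-2})$ with gradients and $O(\epsilon^{-3/2})$ with Hessians [9], and $O(\epsilon^{-(p+1)/p})$ with models of order $p$ [10]. Ge, He and He [11] reach an $\epsilon$-KKT point in $O(\log\epsilon^{-1})$ iterations by branching on local convexity or concavity. Theorem 4 below shows that, for fixed points, no logarithmic bound on the number of products can hold uniformly over problems with a given gap. Hu, Li, Meng and Yang [12] used the sign of the fourth derivative of $|t|^q$ to show that local minimizers are non-degenerate, and that the Hessian is positive definite on a convex subset of each orthant. Theorem 1 is a quantitative form of their observations.

For general smooth non-convex functions, deterministic first order methods need $\Omega(\epsilon^{-8/5})$ steps, however many derivatives are Lipschitz [14]. Acceleration under those assumptions therefore cannot reach the exponent $1$.

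We borrow three further ideas. Running an accelerated method until it exposes non-convexity is from [13]. Time-reversed momentum schedules for reducing the gradient of a convex function are from [15], [16], and Lemma 2 is a variant of their analysis. Lastly, our lower bound uses a chain structure, as do the bounds for linear systems and stationary points [14], [17], [18], together with a truncated likelihood argument like that of [19].

### B. Paper Contribution

Let $1/\mu$ be the IST step size, $\tau$ the jump of the thresholding rule, and $\Delta$ a bound on the initial gap. For $\Delta$ at least a constant times $(\epsilon+\mu\tau)^2/\mu$, we prove that the worst-case number of products needed to find an $\epsilon$-fixed point is, up to absolute constants,
$$T=\frac{\mu\Delta}{\epsilon(\epsilon+\mu\tau)}. \tag{2}$$
For $\epsilon\le\mu\tau$ this is of order $\Delta/(\tau\epsilon)$, while IHT and MIST can need order $\mu\Delta/\epsilon^2$. Thus the exponent of accelerated convex optimization is attained for every $q\in[0,1)$ and every $A$. To our knowledge, neither the upper nor the lower bound was known.

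Section II develops the tools and Section III gives the algorithm. Sections IV and V contain the upper and lower bounds, and Section VI concludes. All proofs are in the Appendix.

### C. Notation

We write $v[i]$ for an entry of $v$, $e_i$ for a coordinate vector, and $\mathbf 1_S$ for the indicator vector of a set $S$. The Euclidean and spectral norms are $\|\cdot\|$. For $B\succ0$, $\langle u,v\rangle_B=u^\top Bv$ and $\|v\|_B^2=v^\top Bv$. The sign function acts entrywise, with $\operatorname{sgn}0=0$. The derivatives $\nabla F(x)$ and $\nabla^2F(x)$ are taken in the non-zero entries of $x$ and padded with zeros.

## II. Preliminaries

Let $f(x)=\frac12\|y-Ax\|^2$. Fix $\mu>0$ with $\mu\ge2\|A\|^2$ and put $B=\mu I-A^\top A$, so that $\frac\mu2I\preceq B\preceq\mu I$. As in [1], $F$ is majorized by
$$Q(z,w)=F(z)+\tfrac12\|z-w\|_B^2 .$$
Let $\mathcal P(w)=\arg\min_zQ(z,w)$. A *step* from $w$ selects $x\in\mathcal P(w)$, and its *residual* is $r=\mu\|w-x\|$. We call $w$ an *$\epsilon$-fixed point* if some step from $w$ has residual at most $\epsilon$.

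### A. The Thresholding Step

With $u=w-\nabla f(w)/\mu$, the entry $x[i]$ minimizes $\frac12(t-u[i])^2+(\lambda/\mu)|t|^q$. Put
$$\tau=\big(2(1-q)\lambda/\mu\big)^{1/(2-q)},\qquad h=\tau+q(\lambda/\mu)\tau^{q-1}.$$
Every non-zero minimizer has modulus at least $\tau$, and zero is a minimizer only if $|u[i]|\le h$; see [5] for $q=0$ and [20] for $q>0$.

Differentiating $Q(\cdot,w)$ on the support of $x$ gives
$$\nabla F(x)^\top v=\langle w-x,v\rangle_B\quad\text{if }\operatorname{supp}v\subseteq\operatorname{supp}x. \tag{3}$$
In particular $\|\nabla F(x)\|\le r$. Also, $Q(x,w)\le Q(w,w)$ gives
$$F(x)\le F(w)-r^2/(4\mu). \tag{4}$$

### B. Testing a Segment for Convexity

Put $E=\mu\tau^2/16$. For $v\ne0$ supported in $\operatorname{supp}x$, let
$$\hat v=v\Big/\max_{i\in\operatorname{supp}x}\big|v[i]/x[i]\big| .$$
The *probe* at $x$ along $v$ evaluates $F(x\pm\hat v)$. If one of the two values is at most $F(x)-E$, it returns the corresponding point. The *test* of two points $x,x'$ with the same signs probes along $x'-x$ at both points. A test of equal points returns nothing.

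**Theorem 1.** *Let $\operatorname{sgn}x=\operatorname{sgn}x'$ and $\|x\|,\|x'\|\le R$, and let all non-zero entries have modulus at least $\tau$. If the test of $x,x'$ returns no point, then $F$ is strongly convex on the segment $[x,x']$, with modulus $E/R^2$.*

So four function values either certify convexity on the whole segment or lower $F$ by $E$. The decrease does not shrink when the non-convexity is slight. This is what separates (1) from a general smooth function.

## III. The Algorithm

The iteration has the same form as MIST. Its momentum comes from Nesterov's recursion run backwards. For a length $K$, let
$$t_K=1,\qquad t_{k-1}=\frac{1+\sqrt{1+4t_k^2}}2\quad(0\le k\le K),\qquad \alpha_k=\frac{t_{k+1}^2}{t_{k-1}t_k}\quad(0\le k<K). \tag{5}$$
Then $t_{k-1}^2-t_{k-1}=t_k^2$, $t_0\ge K/2$ and $0<\alpha_k<1$.

---

**Probing MIST (P-MIST) Algorithm**

Choose $z=z_0$ and $\epsilon\ge0$. Break ties in $\mathcal P$ by a fixed rule. Stop as soon as any step has residual at most $\epsilon$.

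1. Take a step from $z$ to $x_0$, with residual $r_0$. Set $K=1$.
2. Put $x_{-1}=x_0$. For $k=0,\dots,K-1$:
   - (a) Take a step from $w_k=x_k+\alpha_k(x_k-x_{k-1})$ to $x_{k+1}$, with residual $r_{k+1}$.
   - (b) If $\operatorname{sgn}x_{k+1}\ne\operatorname{sgn}x_k$, let $z$ be whichever of the two points has the smaller $F$, and go to 1.
   - (c) Test $x_k,x_{k+1}$. If a point is returned, call it $z$ and go to 1.
3. Test $x_k,x_K$ for each $0\le k<K$. If a point is returned, call it $z$ and go to 1.
4. Let $K'=2K$ if $r_K>r_0/2$, and $K'=K$ otherwise. Replace $(x_0,r_0,K)$ by $(x_K,r_K,K')$ and go to 2.

---

A *run* begins at each visit to line 1 and an *epoch* at each visit to line 2. An epoch is *completed* if it reaches line 4.

**Remark 1.** A step costs two products. Tests cost none, because $A\hat v$ is a multiple of $Ax'-Ax$. Line 3 can regenerate the iterates instead of storing them. This at most doubles the cost and keeps the memory at $O(m+d)$.

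## IV. Convergence Analysis

Throughout, $\Delta\ge F(z_0)-\inf F$. The algorithm does not need to know $\Delta$.

**Theorem 2.** *For every $q\in[0,1)$, every $A,y,z_0$ and every $\epsilon>0$, P-MIST finds an $\epsilon$-fixed point within*
$$2+49\frac{\sqrt{\mu\Delta}}{\epsilon}+260\,T$$
*steps. The result $x$ of the last step satisfies $F(x)\le F(z_0)$ and $\|\nabla F(x)\|\le\epsilon$.*

When $\Delta\ge(\epsilon+\mu\tau)^2/\mu$, this bound is $O(T)$. The same algorithm also converges linearly on each individual problem.

**Theorem 3.** *With $\epsilon=0$, P-MIST either stops at a fixed point or its iterates converge R-linearly to one. For $q=0$ this point is a local minimizer of (1). If $R\ge\tau$ bounds the norms of the iterates, an $\epsilon$-fixed point is reached within*
$$O\left(\Big(1+\frac{\Delta}{\mu\tau^2}\Big)\frac R\tau\log\Big(2+\frac{\sqrt{\mu\Delta}}\epsilon\Big)\right)$$
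*steps. For $q>0$ one may take $R=\max\{\tau,(F(z_0)/\lambda)^{1/q}\}$.*

A logarithmic dependence on $\epsilon$ already appears in [11]. Here it is obtained from products alone, and the bound contains no dimension or smallest singular value.

Both theorems follow from three lemmas about a single epoch.

**Lemma 1.** *Every iterate of an epoch satisfies $F(x_k)\le F(x_0)$. If the epoch returns to line 1, then $F(z)\le F(x_0)-E$.*

**Lemma 2.** *A completed epoch satisfies $r_K^2\le24\mu\,(F(x_0)-F(x_K))/K^2$.*

**Lemma 3.** *A completed epoch with $\|x_0\|,\|x_K\|\le R$ satisfies*
$$F(x_0)-F(x_K)\le \frac{r_0^2R^2}{2E},\qquad r_K\le\frac{14R}{\tau K}\,r_0 .$$

**Remark 2.** IHT and MIST do not satisfy Theorem 2. Take $q=0$, $m=d=1$, $A^2=\gamma\mu$ with $\gamma\le1/4$, $y=2\tau A$ and $z_0=2\tau+2\epsilon/(\gamma\mu)$. The gap is at most $\lambda+2\epsilon^2/(\gamma\mu)$. The residual at $w\ge2\tau$ is $\gamma\mu(w-2\tau)$, which starts at $2\epsilon$. In one dimension the MIST extrapolation is between zero and two times the IHT step, so each iteration keeps at least a fraction $1-3\gamma$ of the residual. Both methods therefore need $\Omega(1/\gamma)$ steps, which is $\Omega(\mu\Delta/\epsilon^2)$ for small $\gamma$.

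## V. Lower Bound

Consider any method that knows $y,z_0$ and all scalar parameters, and that accesses a square matrix $A$ by queries $v\mapsto(Av,A^\top v)$. Its other computation and its memory are unrestricted.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $q\in[0,1)$, let $\lambda,\mu,\epsilon>0$, and let $\Delta\ge C(\epsilon+\mu\tau)^2/\mu$. For every randomized method making at most $cT$ queries, there is a problem with*
$$2\|A\|^2\le\mu,\qquad F(z_0)-\inf F\le\Delta,$$
*on which it outputs an $\epsilon$-fixed point with probability at most $1/10$. If $z_0=0$ is required, the same holds with $T$ replaced by $\mu\Delta/(\epsilon+\mu\tau)^2$.*

*For deterministic methods and fixed $q$, the dimension can be taken polynomial in $\Delta/(\mu\tau^2)$ and $1+\mu\tau/\epsilon$.*

For randomized methods our proof needs a much larger dimension.

**Remark 3.** The weaker bound for $z_0=0$ cannot be improved when $\epsilon\le\mu\tau$. By (4) and the proof of Lemma 1, each index entering the support accounts for a decrease of $E$. Storing the corresponding columns of $A$ and $A^\top A$ therefore lets P-MIST run with $O(1+\Delta/E)$ queries. This needs more memory and leaves the number of steps unchanged.

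### A. The Hard Problems

Rescaling $x$ by $\tau$ and $F$ by $\mu\tau^2$, we may assume $\mu=\tau=1$. The penalty is then $\phi(t)=|t|^q/(2(1-q))$, and $h=1+\phi'(1)$. Set
$$a=\tfrac25,\quad b=\phi'(1)+\tfrac1{10},\quad \rho=\tfrac{19}{20},\quad \beta=\tfrac{19}{10},\quad \omega=\rho^{1/3},\quad V=\frac{10}{1-\omega^2}.$$

A *chain* is a path with $N\ge2$ *switches* and with $\ell$ *relays* between consecutive switches, where $\ell=0$ or $\ell\ge2$. Its nodes have *levels* $1,\dots,n$, where $n=(N-1)(\ell+1)+1$. Switches will start at zero, and each will force the next to become non-zero. Relays delay this process while adding only a constant to the gap per switch.

Give node $k$ the variance $V_k=V$ if it is a switch and $V_k=V\ell$ if it is a relay. Give the edge from $k$ to $k+1$ the correlation
$$\omega_k=\begin{cases}\omega&\text{between a switch and a relay,}\\ \omega^{1/(\ell-1)}&\text{between two relays,}\\ \rho&\text{between two switches.}\end{cases}$$
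Define the bidiagonal matrix $L$ by
$$(Lu)[1]=\frac{u[1]}{\sqrt V},\qquad (Lu)[k+1]=\frac{u[k+1]/\sqrt{V_{k+1}}-\omega_ku[k]/\sqrt{V_k}}{\sqrt{1-\omega_k^2}} .$$
Then $\Sigma=(L^\top L)^{-1}$ is the Gauss–Markov covariance
$$\Sigma_{kl}=\sqrt{V_kV_l}\;\omega_k\cdots\omega_{l-1}\qquad(k\le l). \tag{6}$$
Its entry for the $i$-th and $j$-th switches is $V\rho^{|i-j|}$.

Take $\nu$ chains. The coordinates of $\mathbb R^m$ consist of a *cold* set $\mathcal C$ and a *warm* set $\mathcal W$, each of size $M$. When $\ell=0$ we omit $\mathcal W$. A *placement* $\pi$ maps switches injectively into $\mathcal C$ and relays injectively into $\mathcal W$. The nodes of level 1 always occupy the same coordinates, which form a set $\mathcal S$.

Let $\Pi$ have the columns $e_{\pi(o)}$, where $o$ ranges over the nodes. Let $J$ be block diagonal with $\nu$ blocks $L-\sqrt aI$, and put
$$A_\pi=\sqrt aI+\Pi J\Pi^\top .$$
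This matrix acts as $L$ on each chain and as $\sqrt a$ on each unused coordinate. For a large $X$, put
$$z_0=X\mathbf 1_{\mathcal W},\qquad \bar g=b\mathbf 1_{\mathcal C}+\phi'(X)\mathbf 1_{\mathcal W},\qquad y=\sqrt a\,z_0+\bar g/\sqrt a+\beta\sqrt V\,\mathbf 1_{\mathcal S}.$$
These vectors do not depend on $\pi$.

Let $\mathcal U=\operatorname{span}(\mathbf 1_{\mathcal C},\mathbf 1_{\mathcal W})$. Given $\sigma>0$, call $A$ *admissible* for $\pi$ if $\|A-A_\pi\|\le\sigma$ and $Au=A^\top u=\sqrt a\,u$ for all $u\in\mathcal U$.

The next lemma shows that every approximate fixed point reveals the end of a chain.

**Lemma 4.** *Let $c_1=1/400$. There is an absolute constant $C_1$, and there are $\sigma,X,C_0>0$ depending only on $q,N,\ell,\nu$, such that every admissible $A$ has these properties.*

*(i) $\|A\|^2\le1/2$ and $F(z_0)-\inf F\le C_1N\nu$.*

*(ii) If $w$ is an $\epsilon$-fixed point and $\epsilon\le c_1\sqrt\nu/(\ell+1)$, then $\|w-z_0\|\le C_0$, and $|w[\pi(o)]|\ge1/2$ for some node $o$ of level $n$.*

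*For fixed $q$, both $1/\sigma$ and $C_0$ can be taken polynomial in $n\nu$.*

### B. Hiding the Placement

Choose $\pi$ uniformly at random. Let $G$ be an independent $m\times m$ matrix of independent standard normal entries, and put
$$Z=\Pi J\Pi^\top+\frac{\sigma}{4\sqrt m}G .$$
A *procedure* chooses unit vectors $v_1,v_2,\dots$, each a measurable function of the earlier answers $(Zv_s,Z^\top v_s)$. The noise limits it to discovering one level per query.

**Lemma 5.** *Fix $N,\ell,\nu,\sigma$, an integer $1\le t<n$, and $\eta>0$. There is a constant $\theta$ such that, for all large $M$ and every procedure,*
$$\mathbb P\big(|v_t[\pi(o)]|>\theta/\sqrt m\ \text{ for some node $o$ of level}>t\big)\le\eta .$$

## VI. Conclusion

We have determined the dimension-free matrix-vector complexity of finding thresholding fixed points of the $l_q$ PLS criterion, for all $0\le q<1$. At high accuracy it is the product of $\Delta/(\mu\tau^2)$ and $\mu\tau/\epsilon$. The first factor bounds the number of support changes, and no method avoids it. The second is the square root of the corresponding factor for IST, and momentum attains it. These are worst-case results, and we have not studied the practical performance of P-MIST. Whether randomization helps in polynomial dimension remains open.

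## VII. Appendix

**Proof of Theorem 1:** The coefficients $\binom q{2j}$, $j\ge1$, are non-positive. Hence, for $|t|<1$,
$$\tfrac12\big(|1+t|^q+|1-t|^q\big)\le1-\tfrac12q(1-q)t^2 .$$
Put $p=1-q$. At $|t|=1$ the right side exceeds the left by
$$1-2^{-p}-\tfrac12p(1-p)\ \ge\ p\ln2-\tfrac12p^2\ln^22-\tfrac12p(1-p)\ \ge\ p(\ln2-\tfrac12)\ \ge\ \tfrac3{16}p .$$
Apply this with $t=\hat v[i]/x[i]$, multiply by $\lambda|x[i]|^q$, and sum over the support. At least one index has $|t|=1$, and $p\lambda\tau^q=\mu\tau^2/2=8E$. Since $f$ is quadratic,
$$\tfrac12\big(F(x+\hat v)+F(x-\hat v)\big)\le F(x)+\tfrac12\hat v^\top\nabla^2F(x)\hat v-\tfrac32E .$$
If the probe returns nothing, then $\hat v^\top\nabla^2F(x)\hat v\ge E$. As $\|\hat v\|\le\|x\|\le R$, this gives $v^\top\nabla^2F(x)v\ge E\|v\|^2/R^2$. The same holds at $x'$.

Now let $v=x'-x$ and $\psi(s)=F(x+sv)$. No entry changes sign for $s\in[0,1]$, so
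$$\psi''(s)=\|Av\|^2-\lambda q(1-q)\sum_{i\in\operatorname{supp}x}v[i]^2\,|x[i]+sv[i]|^{q-2}$$
is concave there. It is at least $E\|v\|^2/R^2$ at both endpoints, and hence throughout. ∎

In the next proofs we write $\delta_k=x_k-x_{k-1}$ and $g_{k+1}=w_k-x_{k+1}=\alpha_k\delta_k-\delta_{k+1}$.

**Proof of Lemma 1:** We show by induction that, whenever iteration $k$ begins,
$$F(x_k)+\tfrac12\|\delta_k\|_B^2\le F(x_0).$$
This is trivial for $k=0$. Given it, $Q(x_{k+1},w_k)\le Q(x_k,w_k)$ yields
$$F(x_{k+1})+\tfrac12\|g_{k+1}\|_B^2\le F(x_k)+\tfrac12\|\alpha_k\delta_k\|_B^2\le F(x_0). \tag{7}$$
So $F(x_{k+1})\le F(x_0)$. Consequently any point returned by a test has value at most $F(x_0)-E$.

If the signs change, then $\|\delta_{k+1}\|\ge\tau$. One of $g_{k+1}$ and $\alpha_k\delta_k$ then has norm at least $\tau/2$, so half its squared $B$-norm is at least $E$. By (7), $F(z)\le F(x_0)-E$.

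If the epoch continues, $F$ is convex on $[x_k,x_{k+1}]$ by Theorem 1. By (3),
$$F(x_{k+1})-F(x_k)\le\langle g_{k+1},\delta_{k+1}\rangle_B=\tfrac12\big(\|\alpha_k\delta_k\|_B^2-\|\delta_{k+1}\|_B^2-\|g_{k+1}\|_B^2\big). \tag{8}$$
Since $\alpha_k<1$, the induction is complete. ∎

**Proof of Lemma 2:** Put $D_k=F(x_k)-F(x_K)$ and $S_k=\langle\delta_k,x_K-x_k\rangle_B$. For $0\le k<K$, (8) reads
$$D_{k+1}-D_k\le\alpha_k\langle\delta_k,\delta_{k+1}\rangle_B-\|\delta_{k+1}\|_B^2 . \tag{9}$$
Convexity on $[x_{k+1},x_K]$ and (3) give
$$D_{k+1}\le-\langle g_{k+1},x_K-x_{k+1}\rangle_B=S_{k+1}-\alpha_kS_k+\alpha_k\langle\delta_k,\delta_{k+1}\rangle_B . \tag{10}$$
Let $\gamma_k=t_k^{-2}-t_{k-1}^{-2}$ and $u_k=\delta_k/t_{k-1}$. By (5), $\gamma_k=1/(t_k^2t_{k-1})$ and $\alpha_k\gamma_{k+1}=\gamma_k$. Multiply (9) by $t_k^{-2}$ and (10) by $\gamma_{k+1}$, and add:
$$\frac{D_{k+1}}{t_{k+1}^2}-\frac{D_k}{t_k^2}\le\gamma_{k+1}S_{k+1}-\gamma_kS_k+\langle u_k,u_{k+1}\rangle_B-\|u_{k+1}\|_B^2 .$$
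The last two terms equal $\frac12(\|u_k\|_B^2-\|u_{k+1}\|_B^2-\|u_{k+1}-u_k\|_B^2)$. Summing over $k$, with $D_K=S_0=S_K=0$ and $u_0=0$, gives
$$\|u_K\|_B^2+\|u_K-u_{K-1}\|_B^2\le2D_0/t_0^2 .$$
The number $\varphi=t_{K-1}$ is the golden ratio, so
$$g_K=u_{K-1}/\varphi-\varphi u_K=(u_{K-1}-u_K)/\varphi-u_K .$$
By Cauchy–Schwarz, $\|g_K\|_B^2\le2(1+\varphi^{-2})D_0/t_0^2\le12D_0/K^2$. Finally, $r_K^2\le2\mu\|g_K\|_B^2$. ∎

**Proof of Lemma 3:** Let $v=x_K-x_0$. Theorem 1 and $\|\nabla F(x_0)\|\le r_0$ give
$$F(x_0)-F(x_K)\le r_0\|v\|-\frac{E}{2R^2}\|v\|^2\le\frac{r_0^2R^2}{2E}.$$
By Lemma 2, $r_K^2\le192R^2r_0^2/(\tau K)^2$. ∎

**Proof of Theorem 2:** By (4) and Lemma 1, every run that is followed by another lowers $F$ by at least
$$\frac{\epsilon^2}{4\mu}+E\ge\frac{(\epsilon+\mu\tau)^2}{20\mu}.$$
So the number $p$ of runs satisfies
$$p\le1+20\mu\Delta/(\epsilon+\mu\tau)^2. \tag{11}$$
For $j<p$, let $\Delta_j$ be the decrease of $F$ between the starting points of runs $j$ and $j+1$. Let $\Delta_p$ be the gap at the start of the last run. Then $\sum_j\Delta_j\le\Delta$. Put $\kappa_j=\sqrt{24\mu\Delta_j}/\epsilon$.

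By Lemma 2, a completed epoch of length $K$ in run $j$ has $\epsilon<r_K\le\epsilon\kappa_j/K$. The completed epochs of that length are consecutive, and all but possibly the last halve the residual. There are therefore at most $2+\log_2(\kappa_j/K)$ of them.

Let $K_j\le\kappa_j$ be the largest completed length. The unfinished epoch has length at most $2K_j$, so the number of steps in the run is at most
$$2+2K_j+\sum_{i\ge0}\frac{K_j}{2^{i}}\Big(2+i+\log_2\frac{\kappa_j}{K_j}\Big)=2+K_j\Big(8+2\log_2\frac{\kappa_j}{K_j}\Big)\le2+10\kappa_j. \tag{12}$$
A run with no completed epoch takes at most two steps. By Cauchy–Schwarz, the total is at most $2p+10\sqrt{24\mu p\Delta}/\epsilon$. Substituting (11) gives the stated bound. The claims about $x$ follow from (3), (4) and Lemma 1. ∎

**Proof of Theorem 3:** By Lemma 3, $K$ is doubled only when $K<28R/\tau$. Thus $K\le56R/\tau$, and the step bound follows from (11) and the middle expression in (12). For $q>0$, every iterate satisfies $\lambda\|x\|^q\le\lambda\sum_i|x[i]|^q\le F(z_0)$, which gives the stated $R$.

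Now let $\epsilon=0$ and suppose the algorithm does not stop. By (11) there is a last run, and its iterates have a common support $S$. If $q=0$, their restrictions to $S$ lie in one translate of $\operatorname{range}(A_S^\top)$, where $A_S$ consists of the columns in $S$. On that affine space $f$ has bounded sublevel sets. So the iterates are bounded for every $q$.

It follows that $K$ is eventually constant, after which each epoch halves the residual. Summing (8) and using Lemma 3 gives $\sum_k\|g_k\|_B^2\le r_0^2R^2/E$. Also $\|\delta_k\|_B\le\sum_{j\le k}\|g_j\|_B$. The path lengths of the epochs thus decay geometrically, so the iterates and the points $w_k$ converge R-linearly to a common limit $x_\bullet$.

Since $F$ is lower semicontinuous, passing to the limit in $Q(x_{k+1},w_k)\le Q(z,w_k)$ shows that $x_\bullet\in\mathcal P(x_\bullet)$. For $q=0$, a fixed point minimizes $f$ on its support, by (3). A nearby point with a larger support pays at least $\lambda$ more in penalty. Hence a fixed point is a local minimizer. ∎

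**Proof of Lemma 4:** We begin with three scalar estimates. Using $t^{q-1}\ge1-(1-q)\ln t$ for $t>0$, we obtain
$$\tfrac1{10}\le b-\phi'(t)\le\tfrac1{10}+\tfrac12\ln t\le\tfrac3{10}t\qquad(t\ge1), \tag{13}$$
and $bt-\phi(t)\le t(\frac12\ln t-\frac25)$ for $t>0$. The maximum of $(\frac12\ln t-\frac25)/t$ is $\frac12e^{-9/5}<\frac1{10}$. Therefore
$$bt-\phi(t)\le\min\{t^2/10,\ |t|^{3/2}\}\qquad(t\in\mathbb R). \tag{14}$$
Define $\partial(0)=[-h,h]$, and $\partial(t)=\{\phi'(t)\}$ for $|t|\ge1$. Once $\sigma$ is chosen, take $X$ so large that
$$\phi(t)\ge\phi(X)+\phi'(X)(t-X)-\sigma(t-X)^2,\qquad|\xi-\phi'(X)|\le\sigma|t-X|, \tag{15}$$
the first for all $t$ and the second whenever $\xi\in\partial(t)$. This is possible. For $t\ge X/2$ use $\phi''(t)\to0$ as $t\to\infty$. For $t<X/2$ use $\phi(X)=o(X^2)$ and $|\xi|\le h$.

*Part (i).* For $\ell\ge2$, Bernoulli's inequality gives $1-\omega^{2/(\ell-1)}\ge(1-\omega^2)/\ell$. So in all cases each diagonal entry of $L^\top L$ is at most $2/(V(1-\omega^2))=1/5$. A positive semidefinite tridiagonal matrix is dominated by twice its diagonal. Thus $H=A_\pi^\top A_\pi$ satisfies $\|H\|\le2/5$. By (6), also $\|H^{-1}\|\le Vn^2$.

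For small $\sigma$, admissibility now gives $\|A\|^2\le1/2$ and
$$\|A^\top A-H\|\le2\sigma,\qquad\|\nabla f(z_0)+\bar g+\beta\mathbf 1_{\mathcal S}\|\le\beta\sqrt{V\nu}\,\sigma. \tag{16}$$
The second bound uses $A_\pi^\top\mathbf 1_{\mathcal S}=\mathbf 1_{\mathcal S}/\sqrt V$. Take $\sigma$ small enough that $2\sigma\|u\|^2+\beta\sqrt{V\nu}\,\sigma\|u\|\le1+\frac14u^\top Hu$ for all $u$. By (15) and (16),
$$F(z_0+u)-F(z_0)\ge\tfrac14u^\top Hu-1-\beta\mathbf 1_{\mathcal S}^\top u-\sum_{i\in\mathcal C}\big(bu[i]-\phi(u[i])\big).$$
By (14), each unused coordinate contributes a non-negative amount.

On a chain, minimizing the quadratic form over the relays leaves the inverse of the switch block of $\Sigma$. That block has norm at most $V(1+\rho)/(1-\rho)=39V$. Each switch therefore contributes at least
$$\min_t\big\{t^2/(156V)-\beta|t|-|t|^{3/2}\big\},$$
which is a finite absolute constant. This proves (i).

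*Part (ii).* Put $\epsilon_0=c_1\sqrt\nu/(\ell+1)$. Let $x\in\mathcal P(w)$ with $\|w-x\|\le\epsilon_0$, and put $u=x-z_0$ and $\xi=w-\nabla f(w)-x$. By Section II-A, $\xi[i]\in\partial(x[i])$. Also $\nabla f(x)+\xi=B(w-x)$ has norm at most $\epsilon_0$.

Define $\zeta[i]=b-\xi[i]$ on $\mathcal C$ and $\zeta[i]=0$ on $\mathcal W$, and let
$$\chi=Hu-\beta\mathbf 1_{\mathcal S}-\zeta .$$
By (15) and (16),
$$\|\chi\|\le\epsilon_0+3\sigma\|u\|+\beta\sqrt{V\nu}\,\sigma. \tag{17}$$
Every unused coordinate satisfies $|u[i]|\le10|\chi[i]|$. For a warm one, $\chi[i]=au[i]$. For a cold one with $t=u[i]\ne0$, we have $\chi[i]=at+\phi'(t)-b$. This is at least $t/10$ if $t\ge1$, by (13), and at most $at$ if $t\le-1$.

On each chain,
$$u=\Sigma(\chi+\beta\mathbf 1_{\mathcal S}+\zeta),\qquad|\zeta[i]|\le2h. \tag{18}$$
Hence $\|u\|\le C_2(1+\|\chi\|)$, where $C_2$ depends only on $q,n,\nu$ and is polynomial in $n\nu$. For small $\sigma$, (17) then gives $\|\chi\|\le2\epsilon_0$. So $\|w-z_0\|\le C_0:=\epsilon_0+C_2(1+2\epsilon_0)$. All the conditions imposed on $\sigma$ are met with $1/\sigma$ polynomial in $n\nu$.

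Since $\|\chi\|^2+\|w-x\|^2\le5\epsilon_0^2$, there is a chain on which both vectors have norm at most $3c_1/(\ell+1)$. We show that all its switches are non-zero in $x$.

Let $\zeta_1,\dots,\zeta_N$ be the values of $\zeta$ at these switches. Extend them by $\zeta_j=1/10$ for $j\le0$ and $\zeta_j=0$ for $j>N$, and put
$$p_j=\sum_{l\in\mathbb Z}\rho^{|j-l|}\zeta_l .$$
For $j\ge1$ the terms with $l\le0$ sum to $\beta\rho^{j-1}$. By (6), a switch row of $\Sigma$ has squared norm at most $2V^2(1+\ell^2)/(1-\rho^2)\le25V^2(\ell+1)^2$. So (18) shows that the value of $x$ at switch $j$ differs from $Vp_j$ by at most $15c_1V\le V/25$. Consequently:

- at a zero switch, $|p_j|\le1/25$ and $\zeta_j\ge b-h=-9/10$;
- at a non-zero switch, $\zeta_j\ge1/10$.

The definition of $p_j$ gives the identities
$$(1+\rho^2)p_j-\rho(p_{j-1}+p_{j+1})=(1-\rho^2)\zeta_j,\qquad p_j-\rho p_{j+1}=(1-\rho^2)\sum_{l\le j}\rho^{j-l}\zeta_l .$$
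The limits of $p_j$ at $\pm\infty$ are non-negative. If $\inf_jp_j<-1/25$, the infimum is attained at an index that is not a zero switch, so $\zeta_j\ge0$ there. The first identity then gives $(1-\rho)^2p_j\ge0$, a contradiction. Thus $p_j\ge-1/25$ for all $j$.

If there were a first zero switch $j$, the second identity would give
$$\tfrac2{25}\ge p_j-\rho p_{j+1}\ge(1-\rho^2)\big(\beta-\tfrac9{10}\big)=\tfrac{39}{400},$$
which is false. So the last switch has modulus at least $1$ in $x$, and at least $1-3c_1>1/2$ in $w$. ∎

**Proof of Lemma 5:** We use induction on $t$; for $t=1$ the argument below involves no earlier queries. We may assume that $v_1,\dots,v_{t-1}$ are orthonormal, since orthonormalizing them loses no information. Let $\mathcal E$ be the event in the statement.

By the induction hypothesis there is $\theta'$ such that, with probability at least $1-\eta/2$,
$$|v_s[\pi(o)]|\le\theta'/\sqrt m\quad\text{for all $s<t$ and all nodes $o$ of level at least $t$.}$$
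Call this event $\mathcal G$.

Obtain $J_t$ from $J$ by setting to zero the rows and columns of level greater than $t$. Let $\mathbb P_0$ be the law obtained by using $J_t$ in place of $J$ in $Z$, and put $D=\Pi(J-J_t)\Pi^\top$. Since $L$ is bidiagonal, $J-J_t$ involves only levels at least $t$. So on $\mathcal G$,
$$\frac{16m}{\sigma^2}\sum_{s<t}\big(\|Dv_s\|^2+\|D^\top v_s\|^2\big)\le\Lambda:=\frac{32\,tn\nu\|J\|^2\theta'^2}{\sigma^2}. \tag{19}$$
The constant $\Lambda$ does not depend on $M$.

Fix $\pi$ and use the Frobenius inner product. The first $s$ answers reveal exactly the projection of $Z$ on
$$\mathcal V_s=\operatorname{span}\{uv_j^\top,\ v_ju^\top:\ u\in\mathbb R^m,\ j\le s\}.$$
The subspace $\mathcal V_s\cap\mathcal V_{s-1}^\perp$ is determined by the earlier answers. Given those answers, the projection $G_s$ of $G$ on it is standard normal. Let $D_s$ be the projection of $(4\sqrt m/\sigma)D$ on the same subspace. Under $\mathbb P_0$, the likelihood ratio of the answers is therefore
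$$\mathcal L=\exp\sum_{s<t}\big(\langle D_s,G_s\rangle-\tfrac12\|D_s\|_{\rm F}^2\big).$$
Successive conditioning shows that $\mathcal L^2\exp(-\sum_s\|D_s\|_{\rm F}^2)$ has mean one under $\mathbb P_0$.

If $P$ projects on $\operatorname{span}(v_1,\dots,v_{t-1})$, the projection of $D$ on $\mathcal V_{t-1}$ is $DP+PD(I-P)$. So $\sum_s\|D_s\|_{\rm F}^2$ is at most the left side of (19). Averaging over $\pi$ gives $\mathbb E_0[\mathcal L^2\mathbf 1_{\mathcal G}]\le e^\Lambda$, and Cauchy–Schwarz yields
$$\mathbb P(\mathcal E\cap\mathcal G)\le\big(e^\Lambda\,\mathbb P_0(\mathcal E)\big)^{1/2}.$$

Under $\mathbb P_0$, the vector $v_t$ is determined by $G$ and the positions of the nodes of level at most $t$. Given these, each remaining node is uniform on at least $M-n\nu\ge m/4$ coordinates. Markov's inequality gives $\mathbb P_0(\mathcal E)\le4n\nu/\theta^2$. For large $\theta$ we obtain $\mathbb P(\mathcal E\cap\mathcal G)\le\eta/2$. ∎

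**Proof of Theorem 4:** We keep $\mu=\tau=1$, so $T=\Delta/(\epsilon(1+\epsilon))$. If $\epsilon\le c_1/3$, take $\nu=1$ and $\ell=\lfloor c_1/\epsilon\rfloor-1$. Otherwise take $\ell=0$ and $\nu=\lceil\epsilon^2/c_1^2\rceil$. For the statement with $z_0=0$, use the second choice for every $\epsilon$.

Let $N=\lfloor\Delta/(C_1\nu)\rfloor$, which is at least $4$ when $C$ is large. Lemma 4 applies, and $n-2\ge N(\ell+1)/2$. This is at least $cT$ in the general case and at least $c\Delta/(1+\epsilon)^2$ in the case $z_0=0$. It therefore suffices to defeat methods making $n-2$ queries.

*Randomized methods.* Let $\Gamma$ project on $\mathcal U^\perp$ and put $A=\sqrt aI+\Gamma Z\Gamma$. We have $\|(I-\Gamma)\Pi\|\le\sqrt{n\nu/M}$. By the standard bound for Gaussian matrices, $\|G\|\le3\sqrt m$ with probability tending to one. So $A$ is admissible with probability tending to one as $M\to\infty$.

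Fix the random seed of the method. Each query to $A$ can be simulated by one query to $Z$. If the output is $w\neq z_0$, let $v_{n-1}=(w-z_0)/\|w-z_0\|$; otherwise choose any unit vector. When $A$ is admissible and $w$ is an $\epsilon$-fixed point, Lemma 4 gives $|v_{n-1}[\pi(o)]|\ge1/(2C_0)$ for some node $o$ of level $n$.

By Lemma 5, this has probability at most $1/20$ for large $M$, uniformly in the seed. Averaging over the seed and conditioning on admissibility gives an admissible $A$ on which the success probability is at most $1/10$.

*Deterministic methods.* Here we build the placement as the queries $v_1,v_2,\dots$ arrive, and treat $w-z_0$ as $v_{n-1}$. Let $\Gamma_k$ project on the orthogonal complement of $\mathcal U+\operatorname{span}(v_1,\dots,v_{k-1})$. The trace of $I-\Gamma_k$ is at most $n+1$. Each node $o$ of level $k$ can therefore be placed at an unused coordinate of the proper type with
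$$\|(I-\Gamma_k)e_{\pi(o)}\|^2\le\frac{n+1}{M-n\nu}=:\varrho^2 .$$
The fixed positions of level 1 also satisfy this bound.

Let $U$ have the columns $\Gamma_ke_{\pi(o)}$, where $k$ is the level of $o$, and put $A=\sqrt aI+UJU^\top$. The query $v_t$ is orthogonal to all columns of level greater than $t$. Its answer thus involves only columns of level at most $t+1$, which are determined by $v_1,\dots,v_t$. So all the answers are consistent with the final $A$.

Finally, $\|U-\Pi\|\le\varrho\sqrt{n\nu}$, and $|w[\pi(o)]|\le\varrho\|w-z_0\|$ at every node of level $n$. For some $M$ polynomial in $n\nu$, the matrix $A$ is admissible and $\varrho C_0<1/2$. By Lemma 4, $w$ is not an $\epsilon$-fixed point. Since $n\nu=O(\Delta(1+1/\epsilon))$, the dimension is as claimed. ∎
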